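\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Network Formation: How Far Contracts Can Steer Myopic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the network formation game of \`Alvarez and Fern\`andez, myopic dynamics converges to a pairwise Nash equilibrium. With complete traffic and equal routing costs, the best equilibrium costs at most twice the optimum and the worst costs $O(n)$ times the optimum. We ask how good an equilibrium is reached in this setting from the empty network, under uniform activation. The contracting function may be designed freely, provided that nodes still put connectivity first.
We show that the best expected ratio that contracts can guarantee is $\Theta(n/\log n)$. The lower bound uses uniform traffic and a non-additive disconnection cost.
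We then consider disconnection costs proportional to the undelivered traffic. Here suitable contracts achieve a constant ratio for uniform traffic, but for some heterogeneous traffic every such contracting function gives ratio at least $n/\ln^{15}n$ with high probability.
\end{abstract}

\section{Introduction}

When a network is built by its own nodes, a regulator can seldom dictate which links appear. It may, however, be able to set the terms on which links are bought. A formation game usually has both cheap and expensive stable networks, so it matters whether these terms can lead the nodes to a cheap one.

Arcaute, Johari and Mannor~\cite{AJM} introduced a game in which links are bilateral contracts, priced by a contracting function. For all-to-all traffic they identified a case in which their dynamics selects an efficient star. Arcaute, Dyagilev, Johari and Mannor~\cite{ADJM} showed that local two-stage dynamics lose at most a constant factor in three families of tree formation games, whereas the loss of standard best response is unbounded. For broadcast games, Chawla et al.~\cite{CNPSU} obtained a polynomial loss from adversarial arrivals and departures.

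\`Alvarez and Fern\`andez~\cite{AF} extended the model of~\cite{AJM} to heterogeneous traffic and proved the convergence of a dynamics with one action per round. For complete traffic they bounded the price of stability by $2$ and the price of anarchy by $O(n)$. They did not determine where between these bounds the dynamics ends.

In this paper we show that their convergence theorem cannot be strengthened to guarantee anything close to the price of stability. Our setting is the following:\\
1. Traffic is complete and all nodes have the same routing cost;\\
2. The network is initially empty and nodes are activated uniformly at random;\\
3. The contracting function may depend on the game and on the whole topology, but it must be \emph{admissible}: it must respect the assumption of~\cite{AF} that connectivity takes precedence over payments.

Our first contribution is a simple contracting function whose outcome costs $O(n/\log n)$ times the optimum in expectation (Theorem~\ref{thm:upper}).

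Our second and main contribution is a matching lower bound (Theorem~\ref{thm:lower}). We construct a game with uniform traffic and a non-additive disconnection cost in which every admissible contracting function gives expected ratio $\Omega(n/\log n)$. So, in the worst case, contracts improve on the linear bound by exactly a logarithmic factor. We know of no earlier lower bound that holds for all contracting functions with neither an adversarial initial network nor an adversarial order of play.

Our third contribution isolates the effect of heterogeneous traffic. Suppose that a node pays a fixed penalty per unit of traffic that it cannot send. For uniform traffic, contracts achieve expected ratio below $4$ (Proposition~\ref{pro:uniform}). For a suitable traffic matrix, every admissible contracting function gives ratio at least $n/\ln^{15}n$ with high probability (Theorem~\ref{thm:linear}). We do not determine the exact power of the logarithm for these costs.

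Our process resembles the semi-random graph process of Ben-Eliezer et al.~\cite{BHKPSS}, where one end of each edge is random and a builder picks the other. Here the builder is confined to a component chosen by the random end.

Sections 2 and 3 present the game and the dynamics. Section 4 gives the upper bounds, and Sections 5 and 6 give the lower bounds. Three short proofs are in the appendices.

\section{The Formation Game}

We recall the model of~\cite{AF} for complete traffic. There is a set $V$ of $n$ nodes, and $u$ wants to send $t_{uv}>0$ units to each $v\neq u$. Traffic is split equally among shortest paths. We write $C_v$ for the node set of the component of $v$, and $d$ for distance. The cost of $v$ in a topology $G$ is
\[
\pi\deg(v;G)+f(v;G)+D(v;G).
\]
Here $\pi>0$ is a constant, $D$ is the \emph{disconnection cost}, and $f(v;G)$ is the total traffic on the links at $v$. As in Section~5 of~\cite{AF}, one unit sent over $d$ links causes a total routing cost of $2d$.

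When $u$ contracts a link to $w$ it pays $w$ the amount $Q(u,w;G+uw)$, where $Q$ is the \emph{contracting function}. This payment stays in force until an end node updates or breaks the contract. A \emph{configuration} is therefore a topology in which each contract $(u,w)$ carries a payment $Q(u,w;G')$, for a topology $G'$ that need not be the current one. The utility of a node is its net income minus its cost. We use the assumptions of~\cite{AF} in the following form.

\smallskip
\noindent\emph{\textbf{Assumption 1}}: $D(v;G)$ depends only on $C_v$, and it is $0$ if $C_v=V$.\\
\emph{\textbf{Assumption 2}}: If $C_v$ in one configuration is a proper subset of $C_v$ in another, then $v$ has strictly greater utility in the second.
\smallskip

We call $Q$ \emph{admissible} if $Q(u,w;G)=-Q(w,u;G)$ and Assumption~2 holds. The affinity condition of~\cite{AF} is vacuous for complete traffic. In all our examples $D$ decreases strictly as $C_v$ grows and has a scale factor $\lambda$. Hence every antisymmetric $Q$ is admissible in them once $\lambda$ is large enough. We call $D$ \emph{linear} if $D(v;G)=\lambda\sum_{u\notin C_v}t_{vu}$.

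The social cost $SC(G)$ is the sum of the costs of the nodes, and the \emph{price} of $G$ is $P(G)=SC(G)/\min_{G'}SC(G')$. Let $t_*=\sum_{u\ne v}t_{uv}$. A star shows that
\begin{equation}\label{eq:star}
\min_{G'}SC(G')\le 2\pi(n-1)+4t_* .
\end{equation}
If $Q=0$ is admissible, then the optimum is connected, and so
\begin{equation}\label{eq:opt}
\min_{G'}SC(G')\ge 2\pi(n-1)+2t_* .
\end{equation}

\section{Myopic Dynamics}

The dynamics starts with no links. In round $k$ an independent uniformly random node $u_k$ is activated. It may break a contract, update a payment, create a link that the other end accepts, or do nothing. It takes an action of maximum utility, and ties are broken at random. A node accepts a link if its utility does not decrease.

\begin{lemma}\label{lem:tree}
Let $Q$ be admissible. Every link between two components is accepted, and in each round $k<n$ the node $u_k$ creates such a link. Afterwards the topology does not change.
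\end{lemma}

We denote the resulting spanning tree by $G^*$. Like every spanning tree for complete traffic, it is a pairwise Nash equilibrium topology~\cite{AF}.

In the lower bounds, $D$ determines which component a node joins. A \emph{goal} is one of the following functions of a set $S\subseteq V$:
\[
\mathrm{take}(A)=|S\cap A|,\qquad
\mathrm{take}_\theta(A)=\min\{|S\cap A|,\theta\},\qquad
\mathrm{all}(A)=\mathbf 1[A\subseteq S].
\]
Given a list of goals $\psi_1,\dots,\psi_R$ for a node $v$ and a number $\kappa_v>0$, put
\begin{equation}\label{eq:goals}
\Phi_v(S)=|S|+\sum_{r=1}^{R}(4n)^{R+1-r}\psi_r(S),\qquad
D(v;G)=\lambda\kappa_v\bigl(\Phi_v(V)-\Phi_v(C_v)\bigr).
\end{equation}

\begin{lemma}\label{lem:goals}
Suppose that $\lambda\kappa_v\ge2t_*$, that at least four nodes occur in no goal of $v$, and that $Q$ is admissible. If $v$ is activated and can increase some $\psi_r(C_v)$ by one link, then the link that it chooses increases the first such goal.
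\end{lemma}

Beyond these lemmas, the lower bounds use only that choices do not depend on future activations. To prove them we give each node an independent Poisson clock of rate $1$ and activate the node when it \emph{rings}. This does not change the law of $G^*$.

\section{Efficiency of Central Contracts}

It is natural to make central nodes the cheapest partners, much as union--find structures attach one tree to the root of another. This works well in the most symmetric case.

\begin{proposition}\label{pro:uniform}
If $t_{uv}=1$ for all $u\ne v$ and $D$ is linear with $\lambda$ large enough, then some admissible $Q$ gives $\Ex P(G^*)<4$.
\end{proposition}

In general the same idea saves a logarithmic factor.

\begin{theorem}\label{thm:upper}
Consider a game with $n\ge64$, complete traffic and equal routing costs, in which $Q=0$ is admissible. Then some admissible $Q$ gives $\Ex P(G^*)\le400\,n/\log_2n$.
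\end{theorem}

If $uw$ is a bridge of $G$, let $Q(u,w;G)=\eta\,(e(w)-e(u))$, where $e(x)$ is the eccentricity of $x$ in its component of $G-uw$. Otherwise let $Q=0$. This function is admissible for small $\eta>0$.

Let $Y_k$ be the component that $u_k$ joins in round $k$. The cost of $u_k$ is the same whichever node of $Y_k$ it links to. So it minimizes its payment and links to a center of $Y_k$.

The main idea of the proof is that a path entering $Y_k$ at a center uses only about half of its diameter. Moreover, there is time to string together only about $\sigma$ components of size $\sigma$. Thus a factor $2$ is saved whenever the size is squared. For a set $X$ that is a component at some time, let $h(X)$ be the number of nodes on its longest path.

\begin{lemma}\label{lem:path}
Every path in such a set $X$ consists of a node $v$ and two sequences of segments, one on each side of $v$, with the following properties.\\
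1. Each segment belongs to a round $k$ in which $u_k\in C_v$. It lies in $Y_k$ and has at most $h(Y_k)/2+1$ nodes.\\
2. These sets $Y_k$ are disjoint subsets of $X$.\\
3. If $k'$ follows $k$ on the same side, then $k'>k$ and $u_{k'}\in Y_k$.
\end{lemma}

\begin{proof}
Let $k$ be the round of the newest link of the path. This link separates a subpath ending at $u_k$ from a subpath of $Y_k$ that starts at a center. Remove the latter as a segment and repeat, until one node $v$ remains. Read in order of time, each segment is attached by an end node of the path built so far. This gives 1 and 3. Each $Y_k$ is disjoint from the component of $v$ just before round $k$, which contains the earlier ones. This gives 2. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Put $\epsilon_j=4^{-j}$, $\sigma_0=4$ and $\sigma_{j+1}=16^j\sigma_j^2$. Then $\log_2\sigma_j=6\cdot2^j-4j-4$ and $\sigma_j\ge4^j$. Let $F_j$ be the maximum of $\sum h(X)$ over families of disjoint sets $X$ that are components at some time and have more than $\sigma_j$ nodes. Clearly $F_0\le n$.

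Fix $j$ and write $\sigma=\sigma_j$ and $\epsilon=\epsilon_j$. Call $Y_k$ \emph{small} if $|Y_k|\le\sigma<|C_{u_k}|$ just before round $k$. Small sets are pairwise disjoint, because their nodes lie in components larger than $\sigma$ afterwards. Call a small $Y_k$ \emph{lucky} if one of its nodes is activated in the next $\lfloor\epsilon n/\sigma\rfloor$ rounds. Given the past, this has probability at most $\epsilon$. So the total size $\Lambda$ of the lucky sets satisfies $\Ex\Lambda\le\epsilon n$.

Take a family attaining $F_{j+1}$ and apply Lemma~\ref{lem:path} to a longest path of each member. We count the nodes of these paths.
\begin{itemize}
\item Segments with $|Y_k|>\sigma$ have at most $F_j/2+n/\sigma$ nodes in total.
\item Segments in lucky sets have at most $\Lambda$ nodes in total.
\item On each path, $v$ and the segments with $|Y_k|\le\sigma$ and $|C_{u_k}|\le\sigma$ have at most $2\sigma$ nodes. Indeed, they lie in the component formed by the last such round.
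\item On each side of each path, at most $\sigma/\epsilon+1$ segments lie in sets that are small but not lucky. Indeed, the next segment on that side, if any, comes more than $\epsilon n/\sigma$ rounds later.
\end{itemize}
The last two kinds give at most $6\sigma^2/\epsilon$ nodes per path, and there are at most $n/\sigma_{j+1}$ paths. Therefore
\[
\Ex F_{j+1}\le\tfrac12\Ex F_j+8\cdot4^{-j}n ,
\]
which yields $\Ex F_j\le33\cdot2^{-j}n$. Take the largest $j$ with $6\cdot2^j\le\log_2n$. Then $\sigma_j<n$, so $\Ex h(V)\le\Ex F_j\le400\,n/\log_2n$. By~\eqref{eq:opt}, $P(G^*)$ is at most the diameter of $G^*$. \qed
\end{proof}

\section{Inefficiency with General Disconnection Costs}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for all large $n$. For the traffic $t_{uv}=1$ and equal routing costs, there is a disconnection cost of the form~\eqref{eq:goals}, with $\kappa_v=1$, such that every $\lambda\ge2n^2$ and every admissible $Q$ give $\Ex P(G^*)\ge c\,n/\log_2 n$.
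\end{theorem}

\begin{corollary}
The supremum over the games of Theorem~\ref{thm:upper} of the infimum of $\Ex P(G^*)$ over admissible $Q$ is $\Theta(n/\log n)$.
\end{corollary}

The main idea is to make groups of nodes, called modules, link up from left to right. The contracting function chooses where the chain enters a module. Only afterwards do the clocks decide where it leaves, and the possible exits lie at the two ends of the module. So, on average, the chain crosses about half of the module. The chain then serves as a module of roughly squared size, and this is repeated $\log_2\log_2n-O(1)$ times. Small modules sometimes fail, so each has a crowd of nodes that connects its exits by a deadline.

Put $\epsilon_j=2^{-j-6}$, $\tau_0=1/4$ and $\tau_{j+1}=\tau_j+4\epsilon_j$. Then $\tau_j<3/8$ for all $j$. Let $a$ be a large integer constant.

\begin{definition}[\emph{Modules}]
A module $M$ of level $j$ has $n_j$ nodes, including a set $W(M)$ of $g_j$ \emph{gates} and a \emph{crowd} $H(M)$ of $h_j$ nodes. One node of the crowd is its \emph{hub}.
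\begin{itemize}
\item A module of level $0$ consists of $g_0=2^{a+15}$ gates and $h_0=2^{12}g_0$ crowd nodes.
\item For $j\ge1$ put $m_j=\epsilon_jg_{j-1}$ and $k_j=\epsilon_jm_j$. A module of level $j$ consists of a sequence of $m_j$ disjoint modules of level $j-1$, its \emph{children}, and a new crowd of $h_j=k_jn_{j-1}$ nodes. Its gates are those of its first $k_j$ and last $k_j$ children.
\end{itemize}
\end{definition}

Induction gives $\log_2g_j=a2^j+2j+15$, so all these numbers are positive integers. For $j\ge1$,
\[
n_j=(1+\epsilon_j)m_jn_{j-1},\qquad
\frac{g_j}{n_j}=\frac{2\epsilon_j}{1+\epsilon_j}\cdot\frac{g_{j-1}}{n_{j-1}},\qquad
\frac{g_j}{h_j}=\frac{2g_{j-1}}{n_{j-1}} .
\]
It follows that $g_j/n_j\le2^{-j-12}$, $g_j\le\epsilon_jh_j/16$ and $\log_2n_j=a2^j+O(j^2+1)$, uniformly in $a$.

Choose $K$ with $2n_{K-1}\le n<2n_K$, and put $m_*=\min\{m_K,\lfloor n/(2n_{K-1})\rfloor\}$. Then $n/4\le m_*n_{K-1}\le n/2$. We regard $V$ as a special module of level $K$, the \emph{root}, which has no crowd. Its children are an \emph{end module}, then $m_*$ modules of level $K-1$, then another end module.

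The two end modules share the remaining nodes as equally as possible. They have level $0$ and no children, and one of size $N$ has $\lfloor N/2^{13}\rfloor$ gates and a crowd formed by the rest. Their gates are the gates of the root.

We now give the lists of goals.
\begin{itemize}
\item A crowd node of a module $M$ of level $j$ begins with $\mathrm{take}(\{\text{hub}\})$, $\mathrm{take}_\theta(H(M))$ and $\mathrm{take}(W(M))$, where $\theta=\lceil(\tau_j+\frac52\epsilon_j)|H(M)|\rceil$.
\item If $M$ has children $M_1,\dots,M_m$ and $l<m$, every gate of $M_l$ has the goal $\mathrm{all}(W(M_1)\cup\dots\cup W(M_{l+1}))$, its \emph{chain goal for $M$}. A node begins with its chain goals, those of higher level first.
\item Every list ends with $\mathrm{take}(M)$ for the modules $M\ne V$ containing the node, from the smallest to the largest.
\end{itemize}
The crowd of an end module not containing $v$ occurs in no goal of $v$. So Lemma~\ref{lem:goals} applies.

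A module is \emph{complete} when its gates lie in one component. A module $M\neq V$ of level $j$ is \emph{punctual} if\\
(a) its crowd rings fewer than $\theta-1$ times by time $\tau_j+2\epsilon_j$, and at least $\theta$ times by time $\tau_j+3\epsilon_j$;\\
(b) the crowd nodes that rang before time $1/4$ ring at least $|W(M)|$ times in $(\tau_j+3\epsilon_j,\tau_{j+1}]$.

\begin{lemma}\label{lem:punctual}
A punctual module of level $j$ is complete by time $\tau_{j+1}$.
\end{lemma}

\begin{proof}
A crowd node that has rung is in the component of the hub. Each ring of the crowd adds a crowd node to this component until it has $\theta$ of them. From then on, each ring of a crowd node in this component adds a gate, as long as one is missing. \qed
\end{proof}

A module $M$ of level $j\ge1$ with children $M_1,\dots,M_m$ is \emph{regular} if\\
(c) its children are punctual, and so is $M$ unless it is the root;\\
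(d) each $M_i$ rings fewer than $|M_i|-1$ times by time $1/2$;\\
(e) the interval $(\tau_j,\tau_j+2\epsilon_j]$ contains rings of gates of $M_1,\dots,M_{m-1}$, in this order.\\
A module is \emph{clean} if all modules of positive level containing it, including itself and the root, are regular.

\begin{lemma}\label{lem:clean}
If $a$ and $n$ are large enough, a module of level $j\ge1$ is clean with probability at least $1-2n_j^{-3}$.
\end{lemma}

\begin{proof}
Consider a module of level $j$ with a crowd of size $h$. The count in (b) has mean at least $\epsilon_jh/5$, and there are at most $\epsilon_jh/16$ gates. By Chernoff bounds, (a) or (b) fails with probability $O(e^{-\Omega(\epsilon_j^2h)})$. Condition (d) fails for $M_i$ with probability $e^{-\Omega(|M_i|)}$.

Condition (e) asks that a sum of at most $m_j+1$ independent exponential variables, each of rate at least $g_{j-1}$, be at most $2m_j/g_{j-1}$. This includes the root, since an end module has at least $g_{K-1}$ gates for large $n$. So (e) fails with probability $e^{-\Omega(m_j)}$.

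For large $a$, each of the $O(m_j)$ failure probabilities in the definition of regularity is at most $\exp(-n_j^{1/5})$. Hence a module of level $j$ is irregular with probability at most $n_j^{-3}$. We sum this over the module and its ancestors. \qed
\end{proof}

A module is \emph{sealed} if, up to and including the ring that completes it, every component that meets it is contained in it. For a module with children $M_1,\dots,M_m$ and $l<m$, let $T_l$ be the first time at which $W(M_1)\cup\dots\cup W(M_l)$ lies in one component and $M_{l+1}$ is complete. Let $x_l$ be the first gate of $M_l$ to ring after $T_l$.

\begin{lemma}\label{lem:chain}
A clean module $M$ is sealed. If it has children $M_1,\dots,M_m$, then for $l=1,\dots,m-1$ the node $x_l$ links, at that ring, to a component that contains $W(M_{l+1})$ and is contained in $M_{l+1}$.
\end{lemma}

\begin{proof}
The root is sealed. By induction from the root, it suffices to take a sealed regular $M$ of level $j\ge1$, prove the claim about the links, and show that its children are sealed.

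Call the children and the crowd the \emph{parts} of $M$. We maintain the following invariant until $M$ is complete or time $\tau_j+2\epsilon_j$ is reached. For some $l\ge1$, the first $l-1$ links in the statement have been made. Every component meeting $M$ lies in one part, with one exception if $l\ge2$. The exceptional component contains $W(M_1)\cup\dots\cup W(M_l)$ and lies in $M_1\cup\dots\cup M_l$.

Since $M$ is sealed, only rings of nodes $v\in M$ matter. Suppose that $v$ is in the crowd. Each earlier ring of the crowd has added exactly one node to the component of the hub. By (a) this component has fewer than $\theta$ nodes, so $v$ links inside the crowd.

Now let $v\in M_i$. A chain goal of $v$ for a proper ancestor of $M$ involves all of $W(M)$ and some node outside $M$. These nodes lie in at least three components, so one link cannot achieve that goal.

The chain goal of $v$ for $M$, if it has one, is already achieved when $i<l$. It involves at least three components when $i>l$. When $i=l$, it can be achieved exactly from time $T_l$ on. Achieving it creates the required link and increases $l$.

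All other goals of $v$, up to $\mathrm{take}(M_i)$, involve only nodes of $M_i$. So far only rings in $M_i$ have reduced the number of components meeting $M_i$, each by at most one. By (d), $\mathrm{take}(M_i)$ can still be increased. So, unless it achieves its chain goal for $M$, the node $v$ joins two components that meet $M_i$. This preserves the invariant.

The set $W(M)$ meets both $M_1$ and $M_m$, so $M$ becomes complete exactly at link $m-1$. By Lemma~\ref{lem:punctual} the children are complete by time $\tau_j$. By (e) all the links are therefore made by time $\tau_j+2\epsilon_j$. No child is joined to another part before it is complete, so the children are sealed. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $S(M)$ be the smallest subtree of $G^*$ containing $W(M)$. It is determined as soon as $M$ is complete. If all its nodes lie in $M$, put
\[
r(M)=\min_{w\in S(M)}\frac1{|W(M)|}\sum_{x\in W(M)}d(w,x),
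\]
and otherwise put $r(M)=0$. For $j<K$, let $R_j$ be the minimum of $\Ex r(M)$ over the modules of level $j$ other than the end modules. A sealed module has $r(M)\ge1/2$, so $R_0\ge1/4$.

Let $M$ have children $M_1,\dots,M_m$, and let $1<l<m$. Let $w_l$ be the node of $S(M_l)$ nearest to a fixed gate of $M_1$. Put $L_l=d(w_l,x_l)$ if $S(M_l)$ lies in $M_l$, and $L_l=0$ otherwise. Both $S(M_l)$ and $w_l$ are determined at the stopping time $T_l$. Given the history up to $T_l$, the node $x_l$ is uniform in $W(M_l)$. Hence
\[
\Ex L_l\ge\Ex r(M_l),\qquad L_l\le|M_l| .
\]

Suppose that $M$ is clean. Deleting the links of Lemma~\ref{lem:chain} splits $G^*$ into $m$ subtrees arranged in a row, the $l$-th containing $S(M_l)$. If $i<l<i'$, a path from $W(M_i)$ to $W(M_{i'})$ enters $S(M_l)$ at $w_l$ and leaves it at $x_l$. So its length is at least $\sum_{i<l<i'}L_l$.

Let $M$ have level $j<K$. Pair the gates of its first $k_j$ children with those of its last $k_j$ children. If $M$ is clean, the triangle inequality gives $r(M)\ge\frac12\sum_{k_j<l\le m_j-k_j}L_l$. The sum is always at most $n_j$, so Lemma~\ref{lem:clean} yields
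\[
R_j\ge\tfrac12(1-2\epsilon_j)m_jR_{j-1}-n_j^{-2}\ge\tfrac12(1-3\epsilon_j)m_jR_{j-1},
\]
where we use inductively that $R_{j-1}\ge1/4$. Since $n_j=(1+\epsilon_j)m_jn_{j-1}$ and $\sum_j\epsilon_j<\infty$, we get $R_j=\Omega(2^{-j}n_j)$.

Finally, let $L=\sum_lL_l$ for the root. As $2^{K-1}\le\log_2n$,
\[
\Ex\bigl[L\cdot\mathbf 1[\text{the root is clean}]\bigr]\ge m_*R_{K-1}-2n\,n_K^{-3}=\Omega(n/\log n).
\]
Each end module has $\Omega(n)$ gates. If the root is clean, then $\Omega(n^2)$ pairs are at distance at least $L$. By~\eqref{eq:star}, $P(G^*)=\Omega(L)$ in that case. \qed
\end{proof}

\section{Inefficiency with Heterogeneous Traffic}

The chain goals above are not additive. We now show that heterogeneous traffic does almost as much damage when the disconnection cost is linear, in contrast to Proposition~\ref{pro:uniform}.

\begin{theorem}\label{thm:linear}
For all large $n$ there are a complete traffic matrix and a number $\lambda_0$ with the following property. With equal routing costs and the linear disconnection cost for any $\lambda\ge\lambda_0$, every admissible $Q$ gives $P(G^*)\ge n/\ln^{15}n$ with probability at least $1-1/n$.
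\end{theorem}

If all goals of $v$ have the form $\mathrm{take}(A_r)$, then~\eqref{eq:goals} is the linear cost for the traffic
\begin{equation}\label{eq:traffic}
t_{vu}=\kappa_v\Bigl(1+\sum_{r:\,u\in A_r}(4n)^{R+1-r}\Bigr).
\end{equation}
So we may use only such goals. The main idea is to enforce the left-to-right order by timers. A group of nodes must collect a prescribed number of tokens before it turns to the next group.

Put $b=\lceil100\ln n\rceil$, $s_*=n/(100b)$ and $s_0=\lceil10^6\ln^4n\rceil$, and define anew
\[
m_j=4\Bigl\lfloor\min\Bigl\{\frac{\sqrt{s_j}}{\ln n},\frac{s_*}{4s_j}\Bigr\}\Bigr\rfloor,\qquad s_{j+1}=m_js_j .
\]
Let $K$ be the first index with $m_K<2000\ln n$. Only the second term of the minimum can cause this. For $j<K-1$ the first term is the minimum, so $s_{j+1}/\ln^2n\ge(s_j/\ln^2n)^{3/2}$. Hence
\begin{equation}\label{eq:sizes}
\Omega(n/\ln^2n)\le s_K\le s_*,\qquad K\le1+\log_{3/2}\ln n,\qquad 10^K=O(\ln^{5.7}n).
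\end{equation}

\begin{definition}[\emph{Blocks}]
A block of level $0$ consists of $s_0$ \emph{gates} and $100s_0$ \emph{drivers}. A block of level $j+1$ is a sequence of $m_j$ disjoint blocks of level $j$, and has all their gates and drivers. There is one block of level $K$, the \emph{root}. A ring is \emph{useful} if it is a ring of a gate, or a ring of a driver other than its first.
\end{definition}

Let $A_B(t)$ count the useful rings in a block $B$ up to time $t$. If $B$ has level $j$, then $\Ex A_B(t)=s_j\alpha(t)$, where $\alpha(t)=t+100(t-1+e^{-t})$. Note that $\alpha'\ge1$, $\alpha(1/4)>3$ and $\alpha(1/2)<12$.

Put $\delta=(\ln\ln n)^{-2}$ and, in this section, $\tau_j=1/4+j\delta$. Then $\tau_{K+1}\le1/2$ for large $n$. Let $\Delta_j=\delta/(3m_j)$ for $j<K$, and $\Delta_K=\delta/3$. A block $B$ of level $j$ that is the $l$-th child of its parent gets the time $a_B=\tau_j+3(l-1)\Delta_j$. The root gets $a_B=\tau_K$. The \emph{quota} of $B$ is $N_B=\lfloor s_j\alpha(a_B+\Delta_j)\rfloor$.

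Each block $B$ has its own set $Z(B)$ of new nodes, its \emph{tokens}. At level $0$ we put $|Z(B)|=N_B-(s_0-1)>0$. If $B$ has children $B_1,\dots,B_m$ of level $j$, we put
\begin{equation}\label{eq:tokens}
|Z(B)|=N_B-\sum_lN_{B_l}-(m-1).
\end{equation}
This is positive, because $N_{B_l}\le s_j\alpha(\tau_{j+1})-2s_j\Delta_j$ and $N_B>ms_j\alpha(\tau_{j+1})-1$. The total number of tokens is the quota of the root minus $s_K-1$, so it is less than $12s_K$.

Each token forms a \emph{cell} together with $b-1$ further nodes. We have now used at most $n/2$ nodes. We divide the remaining ones into cells without tokens, of sizes between $b$ and $2b$.

A node of a cell has the single goal of taking its cell, and $\kappa_v=1$. A gate lying in the blocks $B^0\subset\dots\subset B^K$ has the goals of taking, in this order,
\[
\text{the gates of }B^0,\quad Z(B^0),\quad\{y^0\},\quad Z(B^1),\quad\{y^1\},\quad\dots,\quad Z(B^K).
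\]
Here $y^j$ is a fixed gate of the next sibling of $B^j$, and is omitted if $B^j$ is a last child. A driver has the same list without the sets $\{y^j\}$.

For gates and drivers we choose $\kappa_v$ so that the largest $t_{vu}$ in~\eqref{eq:traffic} is $1$. Thus any two entries of the matrix are within a factor $n^{O(\log\log n)}$. Drivers occur in no goal, so Lemma~\ref{lem:goals} applies for $\lambda\ge\lambda_0:=2t_*/\min_v\kappa_v$.

Let $\mathcal E$ be the event that\\
(a) every cell $X$ rings fewer than $|X|-1$ times by time $1/2$;\\
(b) $A_B(\tau_0)\ge s_0$ for every block $B$ of level $0$;\\
(c) for every block $B$, of level $j$ say, $A_B(a_B)<N_B\le A_B(a_B+2\Delta_j)$, and a gate of $B$ rings in $(a_B+2\Delta_j,a_B+3\Delta_j]$.

A cell violates (a) with probability at most $2(e/4)^{b/2}$. Each $A_B(t)$ with $t\le1/2$ is a sum of $101s_j$ independent variables with uniformly exponential tails. By Bernstein's inequality, it deviates from its mean by $s_j\Delta_j/2$ or more with probability at most $2e^{-\Omega(s_j\Delta_j^2)}$. No gate rings in the interval in (c) with probability $e^{-s_j\Delta_j}$. Since $s_j\Delta_j^2\ge\delta^2\ln^2n/144$, we have $\Pr[\mathcal E]\ge1-n^{-2}$ for large $n$.

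\begin{lemma}\label{lem:timers}
Assume $\mathcal E$. At time $\tau_j$, for $j\le K$, the gates of each block of level $j$ lie in one component, and these components are distinct. Let $B$ have children $B_1,\dots,B_m$ of level $j$, and let $x_l$ be the first gate of $B_l$ to ring after $A_{B_l}$ reaches $N_{B_l}$. The components of the children are joined during $(\tau_j,\tau_{j+1}]$ by links $x_1w_2,\dots,x_{m-1}w_m$, in this order, where $w_{l+1}$ is in the component of the gates of $B_{l+1}$.
\end{lemma}

\begin{proof}
Call a token \emph{free} if its component lies within its cell. In the evolution described below, gates and drivers link only to components containing gates or tokens. So only rings of a cell reduce the number of components meeting that cell. By (a), such a ring always joins two of these components, at least one of which contains no gate, driver or token. We may therefore ignore the rings of cells. The first ring of a driver only attaches it to a component containing a gate of its level-$0$ block.

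We prove the following by induction on $j$. At time $\tau_j$, each block $B$ of level $j$ has its own component. It contains the gates of $B$, the drivers of $B$ that have rung, and the tokens of the proper descendants of $B$. It also contains all of $Z(B)$ except for $N_B-A_B(\tau_j)>0$ free tokens. The tokens of higher blocks are free, and the other drivers are isolated.

At level $0$, each of the first $s_0-1$ useful rings of $B$ joins two components containing gates of $B$. Each later one takes a free token of $Z(B)$. By (b) and (c), $s_0\le A_B(\tau_0)<N_B$. This gives the claim for $j=0$.

Assume the claim for $j$, and let $B$ have children $B_1,\dots,B_m$ of level $j$. Every useful ring of $B_l$ takes a free token of $Z(B_l)$, up to the time $T_l$ at which $A_{B_l}$ reaches $N_{B_l}$. If $l<m$, the next gate of $B_l$ to ring links to the component of $B_{l+1}$. By (c), it does so by time $a_{B_l}+3\Delta_j=a_{B_{l+1}}<T_{l+1}$. So the links are made in order, and $B_l$ is in the component of $B_1$ by time $T_l$.

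All other useful rings of $B_l$ after $T_l$ bring a free token of $Z(B)$ into this component, provided that one is left. By~\eqref{eq:tokens}, the number of these rings up to time $\tau_{j+1}$ is
\[
\sum_l\bigl(A_{B_l}(\tau_{j+1})-N_{B_l}\bigr)-(m-1)=|Z(B)|-\bigl(N_B-A_B(\tau_{j+1})\bigr).
\]
This is less than $|Z(B)|$, by (c) and $\tau_{j+1}\le a_B$. So the tokens do not run out, and the claim holds for $j+1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:linear}]
Condition on $\mathcal E$ and put $\rho_j=s_j/(10^js_0)$. Call a block of level $j$ \emph{spread} if, for every node $w$, at least half of its gates are at distance at least $\rho_j$ from $w$ in $G^*$. It suffices to check the nodes $w$ of the subtree spanned by the gates, so this property is determined at time $\tau_j$. Blocks of level $0$ are spread.

Let $B$ have spread children $B_1,\dots,B_m$ of level $j$. Call an index $l$ with $1<l<m$ \emph{long} if $d(w_l,x_l)\ge\rho_j$. After time $\tau_j$, the event $\mathcal E$ depends on the times at which gates of $B_l$ ring, but not on which of them rings. So, given $\mathcal E$ and everything before its ring, $x_l$ is a uniform gate of $B_l$. The node $w_l$ has been chosen earlier. Hence $l$ is long with conditional probability at least $1/2$.

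By Hoeffding's inequality, a given run of $m/4-1$ consecutive indices contains fewer than $m/10$ long ones with probability at most $e^{-8m/2500}\le n^{-6}$. There are at most $n$ such runs over all blocks. So, with probability at least $1-n^{-5}$, this happens in no block whose children are spread. Assume that it does not.

Deleting the links $x_lw_{l+1}$ splits $G^*$ into $m$ subtrees in a row. Let $w$ lie in the $i$-th. More than half of the indices $i'$ satisfy $|i-i'|\ge m/4$. For each of them, the path from $w$ to any gate of $B_{i'}$ runs between $w_l$ and $x_l$ for at least $m/4-1$ consecutive values of $l$. Its length is thus at least $m\rho_j/10=\rho_{j+1}$. So $B$ is spread, and by induction so is the root.

At least $n/2$ nodes lie in cells, and each sends at least one unit to every gate. Hence $SC(G^*)\ge ns_K\rho_K/2$. By~\eqref{eq:traffic}, no node sends more than $9bn$ units in total. Now~\eqref{eq:star} and~\eqref{eq:sizes} give
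\[
P(G^*)=\Omega\Bigl(\frac{s_K^2}{10^Ks_0\,b\,n}\Bigr)=\Omega\Bigl(\frac{n}{\ln^{14.7}n}\Bigr).
\]
The total probability of failure is at most $n^{-2}+n^{-5}\le1/n$. \qed
\end{proof}

\appendix

\section{Myopic Dynamics}

\begin{proof}[of Lemma~\ref{lem:tree}]
A link between two components enlarges the components of both its ends. By Assumption~2 it is accepted, and the activated node prefers it to every action that does not enlarge its component. So a spanning tree is reached in $n-1$ rounds.

By Assumption~2, no node breaks a link of this tree. A further link costs each end $\pi$, and its payments cancel. It does not reduce the traffic at either end, since every new shortest path uses it. So one of its ends would lose utility, and it is not created. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:goals}]
Measure utility in units of $\lambda\kappa_v$. Let $\psi_r$ be the first goal that $v$ can increase. Let $vw$ be a link that increases it, with payment $p$. Let $vw'$ be a link to another component that does not, with payment $p'$. Choose $x\notin\{v,w,w'\}$ occurring in no goal of $v$.

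We first compare two auxiliary configurations. One consists of the path $v,w',w$, with $v$ paying $p'$. The other consists of the path $v,w,w',x$, with $v$ paying $p$. In the second, $v$ has the same degree, at least the same routing cost, and a disconnection cost that is smaller by exactly $1$. By Assumption~2, $v$ prefers the second. Hence $p-p'<1$.

Now compare the two links. The routing cost of $v$ always lies in $[0,1]$. The value of $\Phi_v$ after adding $vw$ exceeds its value after adding $vw'$ by at least
\[
(4n)^{R+1-r}-n\sum_{i=0}^{R-r}(4n)^i\ge\tfrac23(4n)^{R+1-r}>2 .
\]
So $v$ strictly prefers $vw$, which is accepted by Lemma~\ref{lem:tree}. \qed
\end{proof}

\section{Efficiency of Central Contracts}

\begin{proof}[of Proposition~\ref{pro:uniform}]
Define $Q$ as for Theorem~\ref{thm:upper}, but let $e(x)$ be the sum of the distances from $x$ to the nodes of its component of $G-uw$. For large $\lambda$ and small $\eta$, this function is admissible. An activated node then joins a largest other component, at a node minimizing this sum. So after the first round there is always exactly one component $X$ with more than one node.

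Let $S_k=\min_{w\in X}\sum_{x\in X}d(w,x)$ after round $k$, and let $w$ attain the minimum. If $u_{k+1}\notin X$, then $S_{k+1}\le S_k+1$. If $u_{k+1}\in X$, it links to an isolated node, and $S_{k+1}\le S_k+1+d(w,u_{k+1})$. Therefore
\[
\Ex S_{k+1}+n\le(1+1/n)(\Ex S_k+n).
\]
Since $S_1=1$, we get $\Ex S_{n-1}\le(e-1)n$.

The sum of the distances over ordered pairs in $G^*$ is at most $2(n-1)S_{n-1}$. By~\eqref{eq:opt}, $P(G^*)\le\max\{1,2S_{n-1}/n\}=2S_{n-1}/n$. Hence $\Ex P(G^*)\le2(e-1)<4$. \qed
\end{proof}

\end{document}
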